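# Submodular Optimization with Small Probabilities: Exact Thresholds and Optimal Non-Adaptive Seeding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their work on adaptive seeding, Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer isolated the following problem. Elements realize independently with small probabilities, and we must choose a set of expected size at most $k$ whose realized part has the largest expected submodular value. They solved it almost optimally for coverage functions, and showed that a constant factor is lost for general functions.

We determine this factor for every constant $k$. Assuming that graphs with a clique are hard to distinguish from graphs with no dense subgraph of that size, the best ratio achievable in polynomial time is
$$\alpha(k)=\min_{r\in\{1,2,\dots\}}\frac{r(1-e^{-k/r})}{\mathbb E[\min(\mathrm{Pois}(k),r)]}.$$
In quasi-polynomial time the loss disappears. The algorithm rests on a sharp inequality between exchangeable and independent samples of a submodular function. The lower bound builds a submodular function from Shearer's independence polynomial.

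We then settle the approximability of non-adaptive seeding policies, the application for which the problem was introduced. The threshold is $0.5385\ldots$ in polynomial time, and rises to $1-1/e$ in quasi-polynomial time.

## 1 Introduction

A campaign that recruits people often sends many more invitations than it expects to have accepted. If it pays only those who accept, its budget limits the expected number of recruits, and its value is that of a random subset of the invitees. This situation arises in *adaptive seeding* [17], where we first reward accessible users of a social network and then try to recruit their friends.

Badanidiyuru et al. [4] found that the randomness can make optimization easier. When all acceptance probabilities are small, coverage functions can be maximized almost exactly, despite the usual $1-1/e$ barrier [10]. They also showed that this fails for some submodular functions. For a budget of $1.7$, for example, their lower bound and the standard knapsack algorithm [19] place the optimal ratio between $0.632$ and $0.865$. This leads us to ask:

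<p align="center"><i>Exactly how much do small probabilities help for a general submodular function?</i></p>

**The model.** We are given a ground set $Y$ of $n$ elements, probabilities $p_j\in(0,1]$, and a value oracle for a function $f:2^Y\to\mathbb R_+$. Throughout, *submodular* means normalized, monotone and submodular, and $f_A(B)=f(A\cup B)-f(A)$. A realization $R$ contains each $j$ independently with probability $p_j$. The value and cost of a set $T$ are
$$F(T)=\mathbb E[f(T\cap R)],\qquad \mathcal C(T)=\sum_{j\in T}p_j .$$
*Submodular optimization with small probabilities* (SOSP) asks to maximize $F(T)$ subject to $\mathcal C(T)\le k$. Our algorithms allow arbitrary probabilities. Our lower bounds hold when the probabilities are equal and below any fixed constant.

**Non-adaptive policies.** In a seeding instance, $Y=\mathcal N(X)$ is the set of neighbors of a set $X$ of accessible nodes. A *non-adaptive policy* is a pair $S\subseteq X$, $T\subseteq\mathcal N(S)$ with $|S|+\mathcal C(T)\le k$, and its value is $F(T)$. Here $k$ is part of the input.

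A $\gamma$-approximation to the best non-adaptive policy yields a $((1-1/e)\gamma-\epsilon)$-approximation to the best adaptive one [4, Theorem 2.3]. The greedy algorithm of [4], with [19] as its subroutine, gives $\gamma=1-e^{-(1-1/e)}\approx0.468$. Reaching $1-1/e$ by that algorithm would require solving SOSP almost exactly. The hardness of SOSP blocks this algorithm, but it does not exclude others. Our second question is therefore:

<p align="center"><i>How well can the optimal non-adaptive policy be approximated?</i></p>

**The hardness assumption.** In $\mathrm{GapDkS}_\eta$ we are given a graph $G$ and an integer $\ell$. We must distinguish the *clique case*, where $G$ has an $\ell$-clique, from the *sparse case*, where every $\ell$ vertices span at most $\eta\binom\ell2$ edges. We call a task *GapDkS-hard* if $\mathrm{GapDkS}_\eta$ reduces to it in polynomial time for some constant $\eta>0$.

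The lower bound in [4] starts from the same problem. For every constant $\eta$ it is intractable under the Planted Clique hypothesis [2]. It is also intractable if 3SAT on $m$ variables has no $O(2^{m^{1-c}})$-time algorithm for any $c>0$ [14, Theorem 1]. To exclude randomized algorithms one uses the randomized form of either hypothesis.

### 1.1 Warm up: two samples

When the probabilities are small, the realized part of $T$ resembles a Poisson number of independent samples from a distribution $\mu$ that we choose. Suppose for now that exactly two samples $y_1,y_2$ are drawn. Then $\mathbb E f(\{y_1,y_2\})$ is quadratic in $\mu$ and need not be concave.

We can instead optimize over all *exchangeable* pairs $(\xi_1,\xi_2)$, which is a linear program, and let $\mu$ be the law of $\xi_1$. For an independent $y\sim\mu$,
$$f(\{\xi_1,y\})+f(\{\xi_2,y\})\ge f(\{\xi_1,\xi_2\})+f(\{y\}).$$
Also $\mathbb Ef(\{y\})\ge\frac12\mathbb Ef(\{\xi_1,\xi_2\})$. So two independent samples retain $3/4$ of the value of the program. The hard function of [4] is worth $1$ on an edge of a graph and $3/4$ on a non-edge, which matches this ratio.

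### 1.2 Synopsis

With a Poisson number of samples, it is wasteful to compare the two processes for each sample size separately, since no function is worst for all sizes at once. We instead write the expected value of the first $a$ terms of an exchangeable sequence as a nonnegative combination of the functions $\min(a,r)$. We show that $m$ independent samples are worth at least the same combination of $r(1-(1-1/r)^m)$.

To match this bound we need, on an arbitrary graph, a submodular function that equals $\min(a,r)$ on $a$-cliques and $r(1-(1-1/r)^m)$ on independent $m$-sets. Up to a factor of $r$, these are the union probabilities of events of probability $1/r$ that are disjoint when adjacent and independent otherwise. Such events are Shearer's extremal example for the Lovász Local Lemma. On most graphs they do not exist, but the formula for their union, suitably truncated, is still submodular.

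### 1.3 Results

Let $N_s$ be a Poisson variable of mean $s$. With $r$ ranging over the positive integers, define
$$\psi_r(t)=r(1-e^{-t/r}),\quad \phi_r(s)=\mathbb E\min(N_s,r),\quad \alpha(s,t)=\inf_{r}\frac{\psi_r(t)}{\phi_r(s)},\quad\alpha(k)=\alpha(k,k).$$

- **A sharp correlation inequality.** In Section 2 we prove the comparison described above. It also determines how far the Poisson extension of a submodular function can be from concave on vectors of total mass $k$.

- **The threshold of SOSP.** For every constant $k$ we give an $(\alpha(k)-\epsilon)$-approximation (Section 3), and show that $\alpha(k)+\epsilon$ is GapDkS-hard (Section 4). The bound of [4] is the term $r=2$. Some rounded values follow.

| $k$ | $0.5$ | $1$ | $1.7$ | $5$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha(k)$ | $0.915$ | $0.871$ | $0.828$ | $0.753$ | $0.717$ | $1-1/e$ |
| minimizing $r$ | $2$ | $3$ | $3$ | $6$ | $12$ | |

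- **A quasi-polynomial approximation scheme.** For constant $k$, SOSP has a $(1-\epsilon)$-approximation in quasi-polynomial time (Section 3). Thus GapDkS-hardness cannot be replaced by NP-hardness unless NP has randomized quasi-polynomial algorithms.

- **The threshold of non-adaptive seeding.** In Section 5 we show that the optimal polynomial-time ratio is $1-e^{-\rho}=0.5385\ldots$, where
$$\rho=\frac{\max_{t>0}\psi_8(t)/(1+t)}{\max_{s>0}\phi_8(s)/(1+s)}=0.7733\ldots$$
In quasi-polynomial time the optimal ratio is $1-1/e$. The proof that $r=8$ is the worst case includes a finite numerical check, given in Appendix A.

### 1.4 Related work

**Adaptive seeding.** The model is due to Seeman and Singer [17]. The closest work is [4], from which we take SOSP, the greedy algorithm over blocks, and the plan of reducing from GapDkS. We know of no later improvement to the bounds above for either of our problems. Rubinstein, Seeman and Singer [15] prove a tight lower bound for nodes with different costs. Our nesting of a hard problem inside a coverage instance is in the spirit of their result, but all our nodes have unit cost.

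**Correlation gaps.** Independent rounding retains a $1-1/e$ fraction of the value of any distribution with the same marginals [7, 1]. Sharper bounds are known for special classes, such as concave coverage functions [6] and matroid rank functions [12]. Our inequality applies to all submodular functions and uses the value of every prefix of the sequence. Dughmi, Roughgarden and Yan [8] showed that the Poisson extension is concave for matroid rank sums. It is not concave in general; see [9].

**Other tools.** The independence polynomial was connected to the Local Lemma by Shearer [18]. Its log-submodularity, which underlies Lemma 4.2, is known from Scott and Sokal [16]; see also [11]. We include the short argument. Our approximation scheme uses the method of enumerating small samples from the optimum [3, 13, 5].

## 2 Exchangeable sequences

Let $\xi=(\xi_1,\dots,\xi_D)$ be an exchangeable sequence of elements of $Y$, possibly with repetitions. Write $\xi_{\le a}=\{\xi_i:i\le\min(a,D)\}$. The *profile* of $\xi$ is $v(a)=\mathbb Ef(\xi_{\le a})$.

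By exchangeability and submodularity, the increments $d_a=v(a)-v(a-1)$ are nonnegative and nonincreasing. They vanish for $a>D$. Hence
$$v(a)=\sum_{r=1}^Dc_r\min(a,r),\qquad c_r=d_r-d_{r+1}\ge0. \tag{1}$$
We first bound the value that one independent sample adds to a prefix.

**Lemma 2.1.** *Let $y$ be independent of $\xi$ and distributed as $\xi_1$. For every integer $a\ge0$,*
$$\mathbb E f_{\xi_{\le a}}(y)\ge\sum_{r>a}c_r(1-a/r).$$

*Proof.* For $a=0$ both sides equal $d_1$, so assume $a\ge1$. Let $\xi'$ be an independent copy of $\xi$, and put $g(a,b)=\mathbb Ef(\xi_{\le a}\cup\xi'_{\le b})$. The function $g$ is symmetric, and it is nondecreasing and concave in each argument.

Let $M_a=g(a,a+1)-g(a,0)\ge0$. By symmetry and then concavity,
$$M_a=d_{a+1}+g(a+1,a)-g(a+1,0)\ge d_{a+1}+\frac a{a+2}M_{a+1}.$$
Dividing by $a(a+1)$ and iterating gives
$$\frac{M_a}{a(a+1)}\ge\sum_{j>a}\frac{d_j}{j(j-1)}=\sum_{r>a}c_r\Big(\frac1a-\frac1r\Big),$$
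where the equality uses $d_j=\sum_{r\ge j}c_r$. The left side of the lemma is $g(a,1)-g(a,0)$, which is at least $M_a/(a+1)$ by concavity. ∎

**Theorem 2.2.** *Let $\xi$ have profile (1), and let $y_1,y_2,\dots$ be independent samples from the law of $\xi_1$. For every $m\ge0$,*
$$\mathbb Ef(\{y_1,\dots,y_m\})\ge\sum_rc_r\,w_m(r),\qquad\text{where }w_m(r)=r\big(1-(1-1/r)^m\big).$$

*Proof.* We use induction on $m$, for all submodular functions at once. The case $m=0$ is trivial, as $w_0=0$.

For the step, consider the submodular function $f'(A)=\mathbb Ef_{\{y_1\}}(A)$. Let $v'(a)=\sum_rc'_r\min(a,r)$ be the profile of $\xi$ under $f'$. By Lemma 2.1,
$$v'(a)=v(a)+\mathbb Ef_{\xi_{\le a}}(y)-v(1)\ge\sum_rc_r(1-1/r)\min(a,r). \tag{2}$$

Set $w_m(0)=0$. Then $w_m$ is nondecreasing and concave in $r$. Indeed, for $m\ge1$ it is the perspective $r\,u(1/r)$ of the nonnegative concave function $u(x)=1-(1-\min(x,1))^m$. We can therefore write $w_m(r)=\sum_{a=1}^D\lambda_a\min(a,r)$ for $r\le D$, with all $\lambda_a\ge0$. By (2),
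$$\sum_rc'_rw_m(r)=\sum_a\lambda_av'(a)\ge\sum_rc_r(1-1/r)w_m(r).$$
Applying the induction hypothesis to $f'$, we get
$$\mathbb Ef(\{y_1,\dots,y_{m+1}\})=v(1)+\mathbb Ef'(\{y_2,\dots,y_{m+1}\})\ge\sum_rc_r\big(1+(1-1/r)w_m(r)\big).$$
The last factor equals $w_{m+1}(r)$. ∎

The *Poisson extension* $P(q)$ is the expected value of $f$ on a set that contains each $j$ independently with probability $1-e^{-q_j}$. For a distribution $\mu$, the quantity $P(t\mu)$ is the expected value of $N_t$ independent samples from $\mu$. Since $\mathbb Ew_{N_t}(r)=\psi_r(t)$, we obtain the following.

**Corollary 2.3.** *If $\mu$ is the law of $\xi_1$, then for all $s,t>0$,*
$$P(t\mu)\ge\sum_rc_r\psi_r(t)\ge\alpha(s,t)\,\mathbb Ev(N_s).$$

In particular, let $q$ be a random nonnegative vector of total mass $k$. Draw the $\xi_i$ independently from $q/k$ given $q$, and let $D\to\infty$. This gives
$$P(\mathbb Eq)\ge\alpha(k)\,\mathbb EP(q). \tag{3}$$
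Section 4 shows that Theorem 2.2 and (3) are both tight. We next record the basic properties of $\alpha$.

**Lemma 2.4.** *The infimum defining $\alpha(k)$ is attained, and $1-1/e<\alpha(k)<1$. The function $\alpha(k)$ is nonincreasing and tends to $1-1/e$ as $k\to\infty$.*

*Proof.* The ratio $\psi_r(k)/\phi_r(k)$ tends to $1$ as $r\to\infty$. It is below $1$ at $r=2$, because $1+k/2<e^{k/2}$. So the infimum is attained. The lower bound follows from $\psi_r(k)\ge(1-1/e)\min(k,r)$ and $\phi_r(k)<\min(k,r)$. Taking $r=\lceil k\rceil$ gives the limit.

For monotonicity, fix $\theta\in(0,1]$ and $r$. Let $\tilde r\in\{\lfloor r/\theta\rfloor,\lceil r/\theta\rceil\}$ be random with mean $r/\theta$. Since $\psi_r(k)$ is concave in the real parameter $r$,
$$\psi_r(\theta k)=\theta\psi_{r/\theta}(k)\ge\theta\,\mathbb E\psi_{\tilde r}(k)\ge\alpha(k)\,\theta\,\mathbb E\phi_{\tilde r}(k)=\alpha(k)\,\mathbb E\min(\theta N_k,r).$$
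The variable $N_{\theta k}$ is a thinning of $N_k$ with conditional mean $\theta N_k$. By Jensen's inequality, the last expectation is at least $\phi_r(\theta k)$. ∎

## 3 Approximation via exchangeable relaxations

In this section we prove our algorithmic result for SOSP.

**Theorem 3.1.** *For all constants $k,\epsilon>0$, SOSP has an $(\alpha(k)-\epsilon)$-approximation in polynomial time, and a $(1-\epsilon)$-approximation in quasi-polynomial time.*

**Proof outline.** We first optimize the Poisson extension, either by a linear program over exchangeable sequences or by enumerating samples. We then turn the resulting distribution into a set. Elements with large probabilities or large marginal values are guessed in advance.

**Evaluating expectations.** As in [4], we treat expectations over realizations as exact; the actual algorithms sample, and succeed with high probability. This is justified as follows. After discarding elements that are infeasible on their own, we have $F(\{j\})\le\mathrm{OPT}$ for all $j$. In the expansion
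$$F(T)=\sum_{j\in T}\mathbb E\big[p_jf_{R\cap\{i\in T:\,i<j\}}(j)\big],$$
the $j$th random term lies in $[0,F(\{j\})]$. So $F$, and likewise its multilinear extension, can be estimated within $\mathrm{OPT}/\mathrm{poly}(n)$. Real constants are replaced by close rationals.

### 3.1 Finding a distribution

Fix constants $K>0$ and $0<\epsilon<1/4$, and let $D=\lceil K(1+K)/\epsilon\rceil$. For $0<s\le K$, let $\mathcal M_s$ be the set of distributions $\mu$ on $Y$ with $s\mu\le p$. Assume that it is nonempty, and let $\mu^\circ$ maximize $P(s\mu)$ over it.

Let $v^\circ(a)$ be the expected value of $a$ independent samples from $\mu^\circ$. We have
$$v^\circ(a)-v^\circ(\min(a,D))\le v^\circ(1)\frac{a(a-1)}D,\qquad P(s\mu^\circ)\ge(1-e^{-s})v^\circ(1)\ge\frac{s\,v^\circ(1)}{1+s}.$$
Since $\mathbb E[N_s(N_s-1)]=s^2$, it follows that
$$\mathbb Ev^\circ(\min(N_s,D))\ge(1-\epsilon)P(s\mu^\circ). \tag{4}$$

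**Lemma 3.2.** *In polynomial time we can find $\mu\in\mathcal M_s$ such that $P(t\mu)\ge(1-\epsilon)\alpha(s,t)P(s\mu^\circ)$ for all $t>0$.*

*Proof.* Maximize $\mathbb Ev(N_s)$ over all exchangeable distributions on $Y^D$ whose first marginal lies in $\mathcal M_s$. This is a linear program with $n^D$ variables. Independent samples from $\mu^\circ$ are feasible, so by (4) its value is at least $(1-\epsilon)P(s\mu^\circ)$. Return the first marginal and apply Corollary 2.3. ∎

**Lemma 3.3.** *In quasi-polynomial time we can find $\mu\in\mathcal M_s$ such that $P(s\mu)\ge(1-2\epsilon)P(s\mu^\circ)$.*

*Proof.* Let $W=v^\circ(1)$, which we may assume is positive, and let $\delta=\epsilon/(2D)$. For $|A|<D$, put $e_A=\sum_j\mu^\circ_jf_A(j)/W$. This is the mean of $f_A(j)/f(j)\in[0,1]$ when $j$ is drawn with probability $\mu^\circ_jf(j)/W$. By Hoeffding's inequality, some tuple of $O(D\delta^{-2}\log n)$ elements has empirical means $\hat e_A$ within $\delta$ of $e_A$ for all such $A$.

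Enumerate all tuples of this length whose elements have $f(j)>0$. For each, solve the linear program
$$\max\Big\{\lambda:\ \mu\in\mathcal M_s,\ \ \sum_j\mu_jf_A(j)\ge\lambda\max(0,\hat e_A-\delta)\ \text{ for all }|A|<D\Big\}.$$
For the right tuple, $(\mu^\circ,W)$ is feasible. The solution then satisfies
$$\sum_j\mu_jf_A(j)\ge\sum_j\mu^\circ_jf_A(j)-2\delta W\qquad\text{for all }|A|<D.$$

Take $1\le a\le D$ samples from $\mu^\circ$, and replace them one at a time by samples from $\mu$. Conditioning on the other samples shows that each replacement loses at most $2\delta W$. The total loss is at most $\epsilon W\le\epsilon v^\circ(a)$. Return the candidate for which $\min(N_s,D)$ samples have the largest expected value, and apply (4). ∎

### 3.2 Finding a set

We state the rounding step in a form that Section 5 can also use. A *rule* assigns to each $s\in(0,K]$ a budget $\tau(s)\in(0,s]$ and a ratio $\gamma(s)\in[0,1]$. A *solver* for the rule finds, for any submodular function, a distribution $\mu\in\mathcal M_s$ with
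$$P(\tau(s)\mu)\ge(1-2\epsilon)\gamma(s)P(s\mu^\circ).$$

> **Algorithm 1: ListCandidates**
>
> For every $L\subseteq Y$ with $|L|\le K/\epsilon+\lceil1/\epsilon\rceil$:
> 1. Add $L$ to the list.
> 2. Let $Y_L=\{j\notin L: p_j\le\epsilon,\ F_L(j)\le\epsilon F(L)\}$ and $f^L(A)=\mathbb Ef_{L\cap R}(A)$.
> 3. For every $s=(1+\epsilon)^i\min_jp_j$ with $i\ge0$ an integer and $s\le\min(K,\mathcal C(Y_L))$:
>    - Run the solver on $(Y_L,f^L,s)$ to get $\mu$, and set $z_j=\tau(s)\mu_j/p_j$.
>    - Apply pipage rounding for $F_L$ to $z$, preserving $\sum_jp_jz_j$, until at most one coordinate is fractional.
>    - Add $L\cup\{j:z_j=1\}$ to the list.

**Lemma 3.4.** *Let $\mathcal C(O)\le K$. Either $O$ is on the list, or there are $L\subseteq O$, a number $0<s\le\mathcal C(O\setminus L)$, and a listed set $T$ such that*
$$\mathcal C(T)\le\mathcal C(L)+\tau(s),\qquad F(T)\ge(1-4\epsilon)\big[(1-\gamma(s))F(L)+\gamma(s)F(O)\big].$$

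*Proof.* Start $L$ with the at most $K/\epsilon$ elements of $O$ whose probability exceeds $\epsilon$. Then add $\lceil1/\epsilon\rceil$ more elements of $O$, greedily by marginal value under $F$. If this exhausts $O$, then $O$ is listed. Otherwise each remaining element has marginal value at most each greedy increment, so $O\setminus L\subseteq Y_L$.

Let $s$ be the largest grid point not exceeding $\mathcal C(O\setminus L)$. Let $\nu_j=p_j/\mathcal C(O\setminus L)$ on $O\setminus L$, and zero elsewhere. Then $\nu\in\mathcal M_s$, and for $j\in O\setminus L$,
$$1-e^{-s\nu_j}\ge\frac{1-\epsilon/2}{1+\epsilon}\,p_j\ge(1-2\epsilon)p_j.$$
Keeping each element of a set independently with probability $\theta$ retains, in expectation, at least a $\theta$ fraction of its submodular value. So the Poisson extension of $f^L$ satisfies $P(s\nu)\ge(1-2\epsilon)F_L(O\setminus L)$. The solver therefore returns $\mu$ with
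$$P(\tau(s)\mu)\ge(1-4\epsilon)\gamma(s)F_L(O\setminus L).$$

Since $1-e^{-x}\le x$, the multilinear extension of $F_L$ at $z$ is at least $P(\tau(s)\mu)$. This extension is convex along the directions $\mathbf e_i/p_i-\mathbf e_j/p_j$, so pipage rounding does not decrease it. Dropping the last fractional coordinate loses at most $\epsilon F(L)$. Adding $F(L)$ gives the claim. ∎

*Proof of Theorem 3.1.* Take $K=k$ and $\tau(s)=s$. By Lemmas 3.2 and 2.4 there is a polynomial-time solver with $\gamma(s)=\alpha(k)$. By Lemma 3.3 there is a quasi-polynomial solver with $\gamma(s)=1$. Apply Lemma 3.4 to an optimal set $O$, return the best feasible listed set, and rescale $\epsilon$. ∎

## 4 Hardness via the independence polynomial

**Theorem 4.1.** *For every rational $k>0$ and all $\epsilon,\delta>0$, approximating SOSP within $\alpha(k)+\epsilon$ is GapDkS-hard, even when all probabilities are equal and at most $\delta$.*

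Fix a graph $G=(V,E)$ and an integer $r\ge1$, and let $\Gamma(u)$ be the neighborhood of $u$. Define
$$Z(T)=\sum_{I\subseteq T,\ I\text{ independent}}(-1/r)^{|I|}.$$
Splitting the sum according to whether $u\in I$ gives, for $u\notin T$,
$$Z(T+u)=Z(T)-\tfrac1rZ(T\setminus\Gamma(u)). \tag{5}$$
Call $T$ *good* if $Z$ is positive on all subsets of $T$. Let $\bar Z(T)=Z(T)$ if $T$ is good, and $\bar Z(T)=0$ otherwise.

**Lemma 4.2.** *The function $\sigma_r(T)=r(1-\bar Z(T))$ is submodular, and $w_{|T|}(r)\le\sigma_r(T)\le r$. It equals $w_{|T|}(r)$ on independent sets and $\min(|T|,r)$ on cliques.*

*Proof.* We first show that for good $T$, $A\subseteq T$ and $u\notin T$,
$$\frac{Z(T+u)}{Z(T)}\le\frac{Z(A+u)}{Z(A)}. \tag{6}$$
We use induction on $|T|$. By (5), it suffices to show
$$\frac{Z(T)}{Z(T\setminus\Gamma(u))}\le\frac{Z(A)}{Z(A\setminus\Gamma(u))}.$$
Write both ratios as telescoping products by adding the neighbors of $u$ one at a time, with those in $A$ first. For a neighbor in $A$, the factor on the left is at most the factor on the right, by induction. All factors lie in $(0,1]$, by goodness and (5). This proves (6).

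Next we claim that for every $T$ and $u\notin T$,
$$\bar Z(T+u)=\max\big\{0,\ \bar Z(T)-\tfrac1r\bar Z(T\setminus\Gamma(u))\big\}. \tag{7}$$
If $T$ is not good, both sides vanish. If $T$ is good, (6) shows that $T+u$ is good exactly when $Z(T+u)>0$, and (7) follows from (5).

By (7), $\bar Z$ is nonincreasing, and the marginal value of $u$ under $\sigma_r$ is
$$\min\{r\bar Z(T),\ \bar Z(T\setminus\Gamma(u))\}.$$
This is nonnegative and nonincreasing in $T$, so $\sigma_r$ is submodular. Equation (7) also gives $\bar Z(T+u)\le(1-1/r)\bar Z(T)$, with equality if $u$ has no neighbor in $T$. If $u$ is adjacent to all of $T$, it gives $\bar Z(T+u)=\max\{0,\bar Z(T)-1/r\}$. The remaining claims follow by induction on $|T|$. ∎

**Tightness of the correlation inequality.** Let $G$ be a disjoint union of many $D$-cliques, and let $f=\sum_rc_r\sigma_r$. Let $\xi$ list a random clique in random order. Its profile is exactly (1). As the number of cliques grows, $m$ independent samples fall in distinct cliques with probability tending to one. So Theorem 2.2 is tight for every profile. Taking $f=\sigma_r$, $q$ uniform on a random clique, and $D\to\infty$ shows that (3) is tight.

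Evaluating $\sigma_r$ on large sets may be expensive. A small truncation removes this difficulty.

**Lemma 4.3.** *Fix $r\ge1$, a rational $\kappa>0$, $t_0\ge\kappa$ and $\epsilon\in(0,1)$. There are constants $\eta>0$ and $\ell_0$ with the following property. For each instance $(G,\ell)$ of $\mathrm{GapDkS}_\eta$ with $\ell\ge\ell_0$, there is a submodular $f_G:2^V\to[0,r]$, computable in polynomial time, such that when all probabilities equal $\kappa/\ell$:*

- ***Completeness:*** *in the clique case, some $T$ has $\mathcal C(T)=\kappa$ and $F_G(T)\ge\phi_r(\kappa)-\epsilon$.*
- ***Soundness:*** *in the sparse case, every $T$ with $\mathcal C(T)=t\le t_0$ has $F_G(T)\le\psi_r(t)+\epsilon$.*

*Proof.* Let $f_G=\min(\sigma_r,r-\epsilon/2)$, which is submodular. By Lemma 4.2 it equals $r-\epsilon/2$ on sets of size at least $r\ln(2r/\epsilon)$. On smaller sets we compute it by enumeration.

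If $\mathcal C(T)=t\le t_0$, Le Cam's inequality shows that $|T\cap R|$ is within total variation distance $t_0\kappa/\ell$ of $N_t$. For an $\ell$-clique $T$, this gives
$$F_G(T)\ge\phi_r(\kappa)-\epsilon/2-rt_0\kappa/\ell.$$

In the sparse case, $T$ lies in a set of $m=\max(\ell,|T|)$ vertices. By averaging over $\ell$-subsets, this set spans at most $\eta\binom m2$ edges. Since $m\kappa/\ell\le t_0$, the set $T\cap R$ contains an edge with probability at most $\eta t_0^2/2$. Hence
$$F_G(T)\le\psi_r(t)+rt_0\kappa/\ell+r\eta t_0^2/2.$$
Choose $\ell_0$ large and $\eta$ small. ∎

*Proof of Theorem 4.1.* Choose $r$ attaining $\alpha(k)$. Apply Lemma 4.3 with $\kappa=t_0=k$ and a sufficiently small error $\epsilon'$. Instances with $\ell<\max(\ell_0,k/\delta)$ can be solved by enumeration. For the others, the optimum is at least $\phi_r(k)-\epsilon'$ in the clique case and at most $\psi_r(k)+\epsilon'$ in the sparse case. ∎

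## 5 Optimal non-adaptive policies

Let
$$a^*=\max_{t>0}\frac{\psi_8(t)}{1+t}\approx0.63029,\qquad b^*=\max_{s>0}\frac{\phi_8(s)}{1+s}\approx0.81499,\qquad\rho=\frac{a^*}{b^*}\approx0.77337.$$
The maxima are attained at $t^*\approx3.6927$ and $s^*\approx5.455$.

**Theorem 5.1.** *For every constant $\epsilon>0$:*

1. *The optimal non-adaptive policy can be approximated within $1-e^{-\rho}-\epsilon$ in polynomial time.*
2. *Approximating it within $1-e^{-\rho}+\epsilon$ is GapDkS-hard.*
3. *It can be approximated within $1-1/e-\epsilon$ in quasi-polynomial time.*

The ratio in part 3 is optimal unless NP has randomized quasi-polynomial algorithms. Indeed, maximum coverage [10] is a special case, with one accessible node and all probabilities equal to one.

**Proof outline.** An accessible node costs one unit, so a set $B$ of its neighbors should be judged by its marginal value divided by $1+\mathcal C(B)$. We show that this density can be approximated within $\rho$, and the greedy algorithm then gives $1-e^{-\rho}$. For the lower bound, we replace each set of a hard coverage instance by many copies of the instance from Lemma 4.3.

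### 5.1 The algorithm

An *$\epsilon$-block* is a node $x\in X$ together with a set $B\subseteq\mathcal N(x)$ of cost at most $1/\epsilon$. Its *density* with respect to the current second-stage set $T$ is $F_T(B)/(1+\mathcal C(B))$. We use the following result.

**Lemma 5.2** ([4, Lemma 2.4]). *Suppose that $k=\Omega(1/\epsilon^2)$. Consider the greedy algorithm that repeatedly adds an $\epsilon$-block of density at least $\beta$ times the maximum, while the cost so far is at most $k-3/\epsilon$. It returns a $(1-e^{-\beta}-O(\epsilon))$-approximation to the optimal non-adaptive policy.*

To compete with a block of expected size $s$, it can be better to choose a smaller block. The next lemma, proved in Appendix A, supplies the size.

**Lemma 5.3.** *For every $s>0$ there is an explicit $\tau(s)\in(0,s]$ such that*
$$\alpha(s,\tau(s))\ge\rho\,\frac{1+\tau(s)}{1+s}.$$

**Lemma 5.4.** *The densest $\epsilon$-block can be approximated within $(1-4\epsilon)\rho$ in polynomial time, and within $1-4\epsilon$ in quasi-polynomial time.*

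*Proof.* We try each $x\in X$, using the ground set $\mathcal N(x)\setminus T$ and the submodular function $A\mapsto\mathbb Ef_{T\cap R}(A)$. To obtain a value oracle, replace this expectation by an average over polynomially many realizations. The average is submodular. Hoeffding's inequality and a union bound over the $2^n$ sets show that it preserves every $F_T(B)$ within $\mathrm{OPT}/\mathrm{poly}(n)$. In the rest of the proof we write $F$ for $F_T$.

Run Algorithm 1 with $K=1/\epsilon$, with $\tau$ from Lemma 5.3, and with
$$\gamma(s)=\rho\,\frac{1+\tau(s)}{1+s}\le1.$$
Lemma 3.2 provides the solver. Return the densest listed set of cost at most $1/\epsilon$.

Let $O$ be the densest block, and let $d$ be its density. We may assume that $O$ is not listed. Take $L$, $s$ and a listed set $B$ from Lemma 3.4, and note that $\mathcal C(B)\le\mathcal C(O)$. Since $O\setminus L$ has density at most $d$,
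$$F(L)\ge F(O)-F(O\setminus L)\ge d\,\mathcal C(L).$$
Also $F(O)\ge d(1+\mathcal C(L)+s)$. Therefore
$$\frac{F(B)}{1-4\epsilon}\ge d\big[\mathcal C(L)+\gamma(s)(1+s)\big]=d\big[\mathcal C(L)+\rho(1+\tau(s))\big]\ge\rho d\,(1+\mathcal C(B)).$$
For the second claim, use Lemma 3.3 with $\tau(s)=s$ and $\gamma(s)=1$. ∎

Lemmas 5.2 and 5.4 prove parts 1 and 3 when $k=\Omega(1/\epsilon^2)$. For smaller $k$, enumerate $S$ and apply Theorem 3.1 to $\mathcal N(S)$ with budget $k-|S|$. By Lemma 2.4, this gives a ratio of at least $1-1/e-\epsilon$.

### 5.2 The matching lower bound

We now prove part 2. Fix a small $\epsilon>0$. Choose a rational $\kappa$ close to $s^*$ such that $\phi:=\phi_8(\kappa)\ge(b^*-\epsilon)(1+\kappa)$. Apply Lemma 4.3 with $r=8$ and $t_0=12$ to an instance $(G,\ell)$. As before, we may assume $\ell\ge\ell_0$. In the sparse case,
$$F_G(T)\le(a^*+\epsilon)(1+\mathcal C(T))\qquad\text{for every }T\subseteq V. \tag{8}$$
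For $\mathcal C(T)\le12$ this follows from soundness. For larger sets it follows from $f_G\le8<13a^*$.

**The outer instance.** Feige [10] showed that it is NP-hard to distinguish set systems in which $J$ sets cover the universe from those in which any $J$ sets cover at most a $1-1/e+\epsilon$ fraction. Apply his reduction to the NP statement "$G$ has an $\ell$-clique". We obtain sets $U_1,\dots,U_m\subseteq U$ and an integer $J$. We may assume that $J\ge1/\epsilon$ and that $U$ has a fractional cover of weight at most $J$. Otherwise enumeration or linear programming decides the instance.

The multilinear extension of the covered fraction is
$$H(z)=\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{i:\,u\in U_i}(1-z_i)\Big).$$
We claim that in the sparse case, for $z\in[0,1]^m$ and $\beta\le1$,
$$\sum_iz_i\le\beta J\quad\Longrightarrow\quad H(z)\le1-e^{-\beta}+O(\epsilon). \tag{9}$$

Suppose that $j\le J$ sets leave a fraction $\omega$ uncovered. Because of the fractional cover, some set always covers a $1/J$ fraction of what remains. Adding $J-j$ sets greedily shows that $\omega(1-1/J)^{J-j}\ge1/e-\epsilon$. Hence $\omega\ge e^{-j/J}-e\epsilon$. By pipage rounding, $H(z)$ is at most the best coverage of $\lceil\beta J\rceil$ sets. This proves (9).

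**The construction.** Choose a constant integer $M\ge1/\epsilon^2$ such that $M\kappa$ is an integer. For each $i\in[m]$ and $h\in[M]$, create an accessible node $x_{ih}$. Its neighbors form a private copy $V_{ih}$ of $V$, and each realizes with probability $\kappa/\ell$. Define
$$z_i(A)=\min\Big\{1,\ \frac1{M\phi}\sum_{h=1}^Mf_G(A\cap V_{ih})\Big\},\qquad f(A)=H(z(A)).$$
The budget is $k=JM(1+\kappa)$.

Each $z_i$ is submodular. If $g_1,g_2$ are submodular with values in $[0,1]$, then so is $1-(1-g_1)(1-g_2)$ [9, Lemma E.1]. Hence $f$ is submodular. The variables $z_i(T\cap R)$ are independent and $H$ is multilinear, so
$$F(T)=H\big(\mathbb Ez(T\cap R)\big).$$

- **Completeness.** For each of the $J$ sets $U_i$ in a cover, select all nodes $x_{ih}$ and an $\ell$-clique in each $V_{ih}$. The cost is exactly $k$. The average of the $M$ independent values of $f_G$ has mean at least $\phi-\epsilon$ and standard deviation at most $4/\sqrt M\le4\epsilon$. So $\mathbb Ez_i\ge1-O(\epsilon)$ for these $i$, and $F(T)\ge1-O(\epsilon)$.

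- **Soundness.** For any feasible policy $(S,T)$, inequality (8) gives
$$\sum_i\mathbb Ez_i(T\cap R)\le\frac{a^*+\epsilon}{M\phi}\sum_{x_{ih}\in S}\big(1+\mathcal C(T\cap V_{ih})\big)\le\frac{a^*+\epsilon}{b^*-\epsilon}\,J.$$
By (9), $F(T)\le1-e^{-\rho}+O(\epsilon)$.

Rescaling $\epsilon$ completes the proof of Theorem 5.1. ∎

Under the hardness assumption, the best polynomial-time guarantee that the black-box reduction of [4, Theorem 2.3] can give for adaptive seeding is therefore $(1-1/e)(1-e^{-\rho})\approx0.340$. This is strictly below the ratio $(1-1/e)^2\approx0.400$ that [4] obtains with locally-adaptive policies.

## A Proof of Lemma 5.3

We divide $[2.5,\infty)$ into the four intervals in the table below. On each interval $I=[s_1,s_2]$, we let $\tau$ be the indicated constant $t\le s_1$. Write $h_r(s)=\phi_r(s)/(1+s)$. We must show that for every $r\ge1$,
$$Q_r:=\frac{\psi_r(t)/(1+t)}{\sup_{s\in I}h_r(s)}\ge\rho.$$

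**Small and large $r$.** The inequality $\phi_r(s)\le\min(s,r)$ gives three lower bounds on $Q_r$:
$$\text{(i)}\ \ \frac{(1-e^{-t/r})(1+s_1)}{1+t},\qquad\text{(ii)}\ \ \frac{\psi_r(t)(1+s_2)}{(1+t)s_2},\qquad\text{(iii)}\ \ \frac{(r+1)(1-e^{-t/r})}{1+t}.$$
Bound (i) decreases in $r$, and bound (ii) increases. Bound (iii) increases in $r$ when $t=5$, since its logarithmic derivative in $x=1/r$ is
$$\frac1{1+x}+\frac5{e^{5x}-1}-\frac1x\le\frac1{1+x}-\frac{2.5}{1+2.5x}<0.$$
Thus one evaluation handles all small $r$, and one handles all large $r$.

**The remaining $r$.** We have
$$\phi_r(s)=s\Pr[N_s\le r-1]+r\Pr[N_s\ge r+1],\qquad\phi_r'(s)=\Pr[N_s\le r-1].$$
So $h_r'(s)$ has the sign of $\Pr[N_s\le r-1]-r\Pr[N_s\ge r+1]$, which is strictly decreasing in $s$. The supremum over $I$ is attained at the zero of this expression if it lies in $I$, and at the nearest endpoint otherwise. Direct evaluation gives the following lower bounds on $Q_r$.

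| $I$ | $t$ | small $r$, by (i) | remaining $r$, in order | large $r$ |
|---|---|---|---|---|
| $[2.5,3.5]$ | $2.5$ | $r=1$: .917 | $r=2,\dots,7$: .875, .812, .792, .778, .7746, .781 | $r\ge8$: .788, by (ii) |
| $[3.5,5.2]$ | $3.5$ | $r\le2$: .826 | $r=3,\dots,9$: .821, .783, .7742, .7740, .7735, .7735, .778 | $r\ge10$: .782, by (ii) |
| $[5.2,8]$ | $t^*$ | $r\le4$: .796 | $r=5,\dots,13$: .819, .787, .7746, $\rho$, .7737, .7739, .7742, .7745, .776 | $r\ge14$: .778, by (ii) |
| $[8,\infty)$ | $5$ | $r\le6$: .848 | $r=7,\dots,19$: .845, .810, .789, .779, .776, .779, .782, .784, .787, .789, .791, .793, .794 | $r\ge20$: .774, by (iii) |

The entry for $r=8$ in the third row equals $\rho$ by definition, because $s^*\in[5.2,8]$. Every other entry exceeds $0.7734>\rho$.

Finally, for $s<2.5$ let $\tau(s)=s$. The first row gives $\alpha(2.5)\ge\rho$, and Lemma 2.4 then gives $\alpha(s)\ge\rho$. ∎
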